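# Rare Tokens Set the Scaling Law of Stochastic Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum with a long memory improves the exponent of the scaling law on dense power-law least squares. We ask how much of this gain survives sparse updates. For noiseless regression over a vocabulary with arbitrary token frequencies and power-law features, we determine the optimal risk exponent of every token over all linear gradient methods, at every budget of samples and steps. With shared coefficients, one token limits the speed of the whole vocabulary. If some token occurs about once in training, no choice of memory, schedule or averaging beats the unaccelerated exponent on any token, unless the expected loss grows like the exponential of a power of the sample size. A dense problem with the same Hessian has no such barrier. Per-token learning rates remove it, and at small batch sizes they must increase with frequency. For Zipf vocabularies we obtain the optimal loss exponent and the critical batch size.

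## 1 Introduction

On dense least squares with a power-law spectrum, suitable momentum changes the exponent with which the loss decays (Ferbach et al., 2025; Yarotsky, 2025). Many parameters of a language model, however, are updated sparsely. The embedding of a token receives a gradient only when that token occurs, and a heavy-tailed vocabulary contains tokens that hardly occur at all.

Everett and Paquette (2026) solved heavy-ball momentum under such updates for isotropic features. In their model a token's frequency multiplies its curvature. Frequency imbalance then acts as a condition number, and momentum raises the critical batch size by its square root. They left open how sparsity interacts with anisotropic features, and what schedules, iterate averages or frequency-dependent learning rates could add. These questions decide whether the improved exponents are available in sparse layers.

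We answer them, at the level of exponents, for all methods whose iterates are prescribed linear combinations of past gradients. Our contributions are:

- We prove a speed limit and attain it (Theorem 1). Each token has a *capacity*, set by its expected count and the number of steps. The token with the least capacity per unit of frequency fixes the best risk of every other token. Beating this risk by a power of the sample size $N$ raises the risk of the limiting token to $\exp(N^{c})$.
- For kernels of the kind used by known accelerated methods, the loss blows up with probability tending to one (Proposition 2).
- For a Zipf vocabulary we compute the optimal loss exponent and the critical batch size at every vocabulary size (Corollary 3). Enlarging the vocabulary removes the gain in the exponent continuously.
- We identify the per-token learning rates that remove the barrier (Corollary 4). We also show that the barrier is absent from a dense problem with the same Hessian (Corollary 5), so no condition number can account for it.

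## 2 Related Work

**Acceleration with dense gradients.** Accelerated SGD improves the sample complexity of least squares (Jain et al., 2018; Varre and Flammarion, 2022). Under power-law spectra, stationary methods with finite memory keep the exponent of SGD (Yarotsky and Velikanov, 2024). DANA (Ferbach et al., 2025) and corner gradient descent (Yarotsky, 2025) improve it. For one token and a slowly decaying target, our exponent agrees with the corner exponent. The one-token problem is a building block here, and our subject is the interaction between tokens.

**Lower bounds and critical batch size.** Kidambi et al. (2018) give instances on which standard momentum does not help. Morwani et al. (2026) bound the tradeoff between steps and samples for heavy ball and accelerated SGD, with constant parameters and dense Gaussian data. Our bound allows arbitrary time-varying coefficients. It uses the residual polynomial of deterministic lower bounds (Nemirovski and Polyak, 1984) and the Volterra description of the risk (Paquette et al., 2021; Velikanov et al., 2023).

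**Frequency imbalance and sparse momentum.** Kunstner et al. (2024) and Kunstner and Bach (2025) connect frequency imbalance to the advantage of Adam and sign descent. Li et al. (2022) give rare embeddings larger learning rates. The closest works are Everett and Paquette (2026), whose vocabulary model we use, and Ferbach et al. (2026). The latter identify sparse gradients as a failure mode of long-memory adaptive momentum, bound the update size under a sparse gradient oracle, and propose the variant DANA-STAR. Neither work bounds what other optimizers could achieve.

## 3 Linear Methods Under Sparse Updates

**Vocabulary model.** Tokens $j=1,\dots,V$ have probabilities $p_j>0$ with $\sum_jp_j\le1$. With the remaining probability a sample is inactive. A sample with token $j$ has features $x\sim\mathcal N(0,K)$ and label $y=\langle x,\theta^\star_j\rangle+\zeta$, where $\zeta$ is centered with variance $\varsigma^2$. The token, the features and the noise are independent. We take
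$$
K=\operatorname{diag}(\lambda_i)_{i\ge1},\qquad \lambda_i=i^{-\alpha},\qquad
c_w\,i^{-1-\alpha s}\le w_{j,i}:=\lambda_i(\theta^\star_{j,i})^2\le C_w\,i^{-1-\alpha s},
$$
with $\alpha>\frac12$, $0<s\le2$ and $0<c_w\le1\le C_w$. Write $\|e\|_K^2=\sum_i\lambda_ie_i^2$. Because $\sum_i\lambda_i^2<\infty$, all iterates below have finite $K$-norm, and their predictions on fresh samples are convergent Gaussian series.

Each token owns a row $\theta_j$ of parameters. On a fresh batch of size $B_t$, its gradient is
$$
g_{j,t}=\frac1{B_t}\sum_{\text{samples with token }j}x\bigl(\langle x,\theta_{j,t}\rangle-y\bigr).
$$

**Linear methods.** A *linear method* consists of deterministic batch sizes and real coefficients $\gamma_{tu}$. Its iterates are
$$
\theta_{j,t}=-a_j\sum_{u<t}\gamma_{tu}\,g_{j,u}.\tag{1}
$$
The numbers $a_j>0$ are given per-token learning rates. The optimizer is *shared* when all $a_j=1$.

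The coefficients may depend on the budget and on the entire data distribution. The class contains heavy ball, Nesterov momentum, accelerated SGD, DANA and corner gradient descent, started from zero. It allows any schedule, weight decay and iterate averaging.

A method has *budget* $(N,T)$ if it uses at most $N$ samples and at most $T$ steps, where $N\ge2$ and $1\le T\le N$. Its last iterate $\hat\theta$ is the output. The risk of a token and the loss are
$$
R_j:=\mathbb E\|\hat\theta_j-\theta_j^\star\|_K^2,\qquad \mathcal L:=\sum_jp_jR_j .
$$

**Scaling.** Let $n_j:=Np_j$ be the expected count of token $j$, and put $q_j:=a_jp_j$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ ignore factors $N^{o(1)}$.

## 4 Main Results

### 4.1 Two ceilings for each token

Gradient flow run for time $\tau$ leaves token $j$ with risk of order $(1+q_j\tau)^{-s}$. We measure a method by the time $\tau$ that it can imitate. Put $\bar\alpha:=\min(\alpha,2)$, and define the **capacity** of a token and the **speed limit** of the vocabulary by
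$$
\chi_j:=\min\Bigl\{T^2,\ \max\bigl(n_j^{\bar\alpha},\,n_j^{1/2}\bigr)\Bigr\},\qquad
\tau_*:=\min_j\frac{\chi_j}{q_j}.\tag{2}
$$
The first ceiling in $\chi_j$ comes from the number of steps, and the second from gradient noise. A token attaining the minimum in $\tau_*$ is called *binding*.

### 4.2 The speed limit

**Theorem 1.** *Fix $\varepsilon>0$. There are constants $c,C>0$, depending only on $\alpha,s,c_w,C_w,\varepsilon$, such that the following holds for every vocabulary, all $(a_j)$ and every budget $(N,T)$.*

*(i) Let $b$ be a binding token. Every linear method satisfies, for every token $j$,*
$$
R_j\ \ge\ c\,N^{-\varepsilon}\,(1+q_j\tau_*)^{-s}\,\bigl[\log(e+R_b)\bigr]^{-2s-\varepsilon}.
$$

*(ii) For every $0<\tau\le\tau_*$, there is a linear method with constant batch size and $O(\log N)$ buffers that satisfies, for all tokens $j$ at once,*
$$
R_j\ \le\ C\,N^{\varepsilon}\Bigl[(1+q_j\tau)^{-s}+\varsigma^2\,\frac{(q_j\tau)^{1/\bar\alpha}}{n_j}\Bigr].
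$$

Without label noise the two bounds match. Among methods with $R_b\le\exp(N^{o(1)})$, the optimal risk of every token is $\asymp(1+q_j\tau_*)^{-s}$. Sacrificing the binding token does not help the loss, since gaining a factor $N^{\delta}$ on any token forces
$$
R_b\ge\exp\bigl(N^{\delta/(2s)-o(1)}\bigr).
$$

For a shared optimizer with $\alpha>1$ and all $n_j\ge1$, the speed limit is
$$
\tau_*=\min\Bigl\{\frac{T^2}{p_{\max}},\ N\,n_{\min}^{\bar\alpha-1}\Bigr\}.\tag{3}
$$
The value $\tau=N$ gives the unaccelerated rate $n_j^{-s}$, which SGD attains when $s<2-1/\alpha$ (Berthier et al., 2020; Velikanov et al., 2023). So the speedup available to *every* token is at most a power of the count of the *rarest* one. If any token has $n_j\asymp1$, then $\tau_*\lesssim N$ and the speedup disappears.

For $\alpha<1$ the conflict is reversed, and the most frequent token is binding.

### 4.3 The blow-up in a typical run

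The mechanism is easiest to see for smooth kernels. To reach $\tau=N^{1+\varepsilon}$, such a kernel lets one sample eventually move its row by $N^\varepsilon$ times its gradient. For a frequent token, later samples correct the overshoot as it develops. A rare token receives no correction, and each of its occurrences multiplies the error again.

**Proposition 2.** *Consider shared optimizers with constant batch size $B$, where $N=BT$ and $T\to\infty$. Assume that the number of tokens with $1\le n_j\le2$ tends to infinity. Assume also that there is $\varepsilon>0$ such that, for each $\delta>0$ and all large $N$,*
$$
|\gamma_{tu}|\ge BN^{\varepsilon}\qquad\text{whenever }u\ge\delta T\text{ and }t-u\ge\delta T .
$$
*Then for every $A>0$, the realized loss $\sum_jp_j\|\hat\theta_j-\theta_j^\star\|_K^2$ exceeds $N^A$ with probability tending to one.*

At a fixed batch size, the kernel condition holds when $\gamma_{tu}$ is of order $(t-u)^{c}$ with $c>0$, as for corner methods. It also holds for momentum whose memory is proportional to $t$ and whose weight grows like $t^c$, as in DANA. Theorem 1 shows that no other design avoids the problem in expectation.

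## 5 Benefits of Momentum

In this section $\varsigma=0$ and $\alpha>1$.

**Zipf vocabulary.** Let $p_j\propto j^{-\nu}$ for $j\le V$, with $\nu>1$ and $\sum_jp_j=1$. Scale the vocabulary and the mean batch size as
$$
p_{\min}\asymp N^{-\kappa},\qquad N/T\asymp N^{\sigma},\qquad \kappa\ge0,\quad 0\le\sigma<1 .
$$

**Corollary 3 (Optimal scaling law).** *For shared optimizers, $\tau_*\asymp N^{e_\tau}$ with*
$$
e_\tau=\min\bigl\{2(1-\sigma),\ 1+(\bar\alpha-1)(1-\kappa)_+\bigr\},
$$
*and the optimal loss over all linear methods is*
$$
\inf\mathcal L\ \asymp\ N^{-se_\tau+(s-1+1/\nu)_+\min(\kappa,e_\tau)}.
$$
*The largest mean batch size that keeps the optimal loss exponent is*
$$
B_{\rm crit}\asymp N^{\frac12\left(1-(\bar\alpha-1)(1-\kappa)_+\right)}.
$$

At small batch sizes, $e_\tau$ falls linearly from $\bar\alpha$ to $1$ as $\kappa$ grows from $0$ to $1$. For $\kappa\ge1$ we get $B_{\rm crit}\asymp\sqrt N$. This is the scale $1/\sqrt{p_{\max}p_{\min}}$ that Everett and Paquette (2026) found for heavy ball, evaluated at the frequency $1/N$ of the rarest learnable token. No linear method improves on it.

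**Per-token learning rates.** The barrier comes from sharing coefficients, and one number per token removes it.

**Corollary 4.** *For any vocabulary and any $(a_j)$, every linear method has $R_j\gtrsim(1+\chi_j)^{-s}$. With $a_j=\chi_j/p_j$, one linear method attains this bound for all tokens at once. Conversely, if a method attains it for all tokens, then $a_j\asymp\chi_j/(p_j\tau_*)$ for all tokens with $\chi_j\ge N^\delta$, for any fixed $\delta>0$.*

For $1\le n_j\le T^{2/\bar\alpha}$ the optimal learning rate is proportional to $p_j^{\bar\alpha-1}$, so it *increases* with frequency. Above that range it falls like $1/p_j$. The common choice $a_j=p_j^{-1/2}$ goes the other way. When some token has $n_j\asymp1$, it limits all tokens to $R_j\gtrsim(1+n_j)^{-s/2}$, unless the risk of the binding token explodes.

**Sparsity and ill-conditioning.** The vocabulary loss is a quadratic with Hessian proportional to $\operatorname{diag}(p)\otimes K$. Its *dense counterpart* is regression on Gaussian features with this covariance and the same target. The two problems have the same population loss, so exact gradients cannot distinguish them.

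**Corollary 5.** *Take a Zipf vocabulary with $\kappa\ge1$, and let $T=N$ and $s\le(1-1/\nu)/2$. The optimal losses over linear methods are as follows.*

| problem | optimizer | optimal loss |
|---|---|---|
| sparse | shared | $\asymp N^{-s}$ |
| dense counterpart | shared | $\lesssim N^{-s\min(\alpha,\nu,2)}$ |
| sparse | best per-token learning rates | $\asymp N^{-s\min(\alpha,2)}$ |

For $\alpha,\nu\ge2$, sparse sampling therefore costs a shared optimizer at least half of the exponent.

## 6 Discussion and Limitations

In the isotropic model of Everett and Paquette (2026), one learning rate is nearly optimal for all tokens at small batch sizes, and their spectral conflict begins only at large ones. With anisotropic features and long memory, a second conflict appears already at batch size one. For $\alpha>1$ it is the rare tokens that cap the speed.

Theorem 1 concerns expected risks. We prove blow-up in probability only for the kernels of Proposition 2.

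The coefficients in (1) cannot depend on the observed samples, and each batch supplies one gradient. Adam, clipping and per-parameter clocks are therefore outside the class. Our results show that some departure from shared linear coefficients is necessary, but do not analyze these particular ones.

With label noise both bounds hold, but they match only for tokens whose bias term dominates in (ii). The lower bound is valid for all $s>0$, and the upper bound needs $s\le2$. The rows of our model are not coupled by a softmax.

## 7 Conclusions and Future Work

The scaling law of linear momentum methods under sparse updates is governed by one number, the speed limit (2). Its consequence for scaling studies is that the least-used parameters in an optimizer group can limit the exponent for the entire group. Natural next steps are a lower bound in probability for all linear methods, and a version for experts whose routing probabilities are learned.

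**AI use statement.** This paper was written by an AI model. The proofs have not been machine-checked, and no experiments were run.

# Appendix

## A The results at a glance

**How the proofs fit together.** All tokens share one residual polynomial $Q$, which describes the mean error and satisfies $Q(0)=1$. The lower bound passes information between tokens through $Q$, in three steps.

1. The risk of any one token bounds $Q$ in the complex plane (Lemma B.2).
2. For the binding token, this bound holds on a disc of radius about $1/\tau_*$ around the origin (Lemmas B.3 and C.1).
3. A polynomial bounded on that disc cannot remove the bias at much smaller curvatures, whichever token they belong to (Lemma C.2).

Appendix D constructs the matching method. Appendix E proves the corollaries, and Appendix F proves Proposition 2.

**Notation.** The constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha,s,c_w,C_w,\varepsilon$. When one token is fixed we drop its index.

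## B The exact risk equation and the feedback budget

Index the iterates by $0,\dots,T$, and let $\Gamma=(\gamma_{tu})$ be the strictly lower triangular coefficient matrix. Define
$$
A(z):=\Gamma(I+z\Gamma)^{-1},\qquad Q_t(z):=\bigl[(I+z\Gamma)^{-1}\mathbf 1\bigr]_t,\qquad Q:=Q_T .
$$
Since $\Gamma$ is nilpotent, these are polynomials in $z$, with $Q_t(0)=1$ and $\deg Q\le T$. The number of steps enters the lower bound only through this degree, so methods that stop early are covered too.

Fix a token. Put $e_t:=\theta_t-\theta^\star$, $r_t:=\mathbb E\|e_t\|_K^2$ and $\mu_i:=q\lambda_i$, so that $R=r_T$.

**Lemma B.1 (Risk equation).** *There are numbers $v_{u,i}\in[r_u,\,3r_u+\varsigma^2]$ such that*
$$
\lambda_i\mathbb Ee_{t,i}^2=w_iQ_t(\mu_i)^2+\sum_{u<t}\bigl(\mu_iA_{tu}(\mu_i)\bigr)^2\frac{v_{u,i}}{pB_u}.\tag{4}
$$
*Moreover $0<r_t<\infty$ for all $t$.*

*Proof.* Write $g_u=pKe_u+\xi_u$, where $(\xi_u)$ is a martingale difference sequence. The Gaussian identity $\mathbb E[x_i^2\langle x,e\rangle^2]=\lambda_i\|e\|_K^2+2\lambda_i^2e_i^2$ gives
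$$
\mathbb E\xi_{u,i}^2=\frac{p\lambda_i}{B_u}v_{u,i},\qquad v_{u,i}=r_u+(2-p)\lambda_i\mathbb Ee_{u,i}^2+\varsigma^2 .
$$
Solving (1) in coordinate $i$ gives
$$
e_{t,i}=Q_t(\mu_i)e_{0,i}-a\sum_{u<t}A_{tu}(\mu_i)\xi_{u,i}.
$$
The terms on the right are orthogonal, which proves (4).

Finiteness follows by induction from $\sum_iw_i<\infty$ and $\sum_i\mu_i^2<\infty$. Positivity follows from $Q_t(\mu_i)\to1$ as $i\to\infty$. ∎

**Lemma B.2 (Feedback budget).** *There are $h_i\ge0$ with $\sum_ih_i\le2n$ such that, for all $i$ and all $z\in\mathbb C$,*
$$
|Q(z)|^2\le\frac{2NR}{w_i}\exp\Bigl(1+h_i\Bigl|\frac z{\mu_i}-1\Bigr|^2\Bigr).
$$

For a stationary method, stability requires the total noise feedback to be below one. The inequality $\sum_ih_i\le2n$ plays the same role for an arbitrary method, and it needs no stability hypothesis.

*Proof.* The idea is to measure each iterate in units of its own risk. Set $B_T:=1$ and
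$$
E:=\operatorname{diag}\bigl(\sqrt{r_t/B_t}\bigr),\qquad M_i:=E^{-1}\mu_iA(\mu_i)E,\qquad h_i:=\|M_i\|_F^2 .
$$
Sum (4) over $i$, use $v_{u,i}\ge r_u$, and multiply by $pB_t/r_t$. This gives $\sum_i\sum_u(M_i)_{tu}^2\le pB_t$. Summing over $t$ yields $\sum_ih_i\le p(N+1)\le2n$.

Let $y:=E^{-1}(I+\mu_i\Gamma)^{-1}\mathbf 1$. By (4), $y_t^2=B_tQ_t(\mu_i)^2/r_t\le B_t/w_i$, so $|y|^2\le2N/w_i$.

The matrix $I+z\Gamma$ is the product of the commuting matrices $I+(z-\mu_i)A(\mu_i)$ and $I+\mu_i\Gamma$. With $M:=(z/\mu_i-1)M_i$, it follows that
$$
(I+z\Gamma)^{-1}\mathbf 1=E(I+M)^{-1}y .
$$
The last entry gives $|Q(z)|^2\le R\,\|(I+M)^{-1}\|^2\,|y|^2$.

It remains to apply the resolvent inequality of Carleman (1921), which has a short proof here. Since $M$ is strictly triangular, the singular values $\sigma_0\le\dots\le\sigma_T$ of $I+M$ have product $1$, and their squares sum to $T+1+\|M\|_F^2$. Hence
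$$
\|(I+M)^{-1}\|^2=\prod_{k\ge1}\sigma_k^2\le\exp\sum_{k\ge1}(\sigma_k^2-1)\le\exp\bigl(1+\|M\|_F^2\bigr).\qquad∎
$$

For the fixed token, normalize the polynomial and define discs around the eigenvalues by
$$
f(z):=\frac{Q(qz)}P,\qquad P^2:=\frac{e^9(4N)^{2+\alpha s}(1+R)}{c_w},\qquad
\Delta_i:=\bigl\{z:|z/\lambda_i-1|\le N^{-1/2}\bigr\}.
$$

**Lemma B.3.** *We have $|f(0)|<1$, and the following hold.*

*(a) If $n\ge1$, then $|f|\le1$ on $|z|\le\lceil n\rceil^{-\alpha}$. If $n<1$, then $|f|\le1$ on $|z|\le n^{-1/2}$.*

*(b) For every $i\ge1$, $|f|\le1$ on $\Delta_i$.*

*(c) On $|z|\le1$, $\log|f|\le\min\{4n,\ T\log(2\sqrt N)\}$.*

*Proof.* The first claim holds because $P>1$. For $i\le4N$, Lemma B.2 gives
$$
\log|f(z)|\le-4+\tfrac12h_i|z/\lambda_i-1|^2.\tag{5}
$$

(a) If $n\ge1$, some $i\le\lceil n\rceil$ has $h_i\le2$, and $|z/\lambda_i-1|\le2$ on the stated disc. If $n<1$, use $h_1\le2n$ and $|z-1|\le2n^{-1/2}$.

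(b) For $i\le4N$, use (5) with $h_i\le2N$. For $i>4N$, the disc $\Delta_i$ lies in $|z|\le2(4N)^{-\alpha}\le N^{-\alpha}$, where (a) applies.

(c) The first bound is (5) with $i=1$. For the second, $f(z)/(z-1)^T$ is holomorphic outside $\Delta_1$, including at infinity. By (b) and the maximum principle, $|f(z)|\le(\sqrt N|z-1|)^T$ there. ∎

## C The lower bound

The first lemma converts a growth bound on one disc into boundedness on a smaller one. Its second step is the barrier argument behind the classical $\cos\pi\rho$ theorem (Boas, 1954, Chapter 3). Its first step is needed because we control $f$ only near a discrete set of eigenvalues.

**Lemma C.1 (Growth).** *Let $0<\rho<\frac12$, $0<r\le1$ and $m\ge1$. Let $f$ be a polynomial such that $|f(0)|<1$, $|f|\le1$ on every $\Delta_i$, and $\log|f|\le m$ on $|z|\le r$. Then*
$$
|f(z)|\le e\qquad\text{for }|z|\le c(\alpha,\rho)\,r\,m^{-1/\rho}(\log N)^{-\alpha}.
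$$

*Proof.* Put
$$
S:=\sup_{0<|z|\le r}|z|^{-\rho}\log^+|f(z)|,
$$
which is finite because $|f(0)|<1$. We bound $S$ in terms of itself.

*Step 1: filling the gaps between eigenvalues.* Choose $\delta=c(\alpha)N^{-1/2}\le\frac14$ such that $|\zeta-i|\le\delta$ implies $\zeta^{-\alpha}\in\Delta_i$, for every integer $i\ge1$. Then choose $y_0$ with $2\le y_0\le C(\alpha,\rho)\log N$ and
$$
2^{\alpha\rho}\,\frac{4\log(1/\delta)}{\pi y_0}\le\tfrac12\cos\pi\rho .
$$
Let $r_0:=ry_0^{-\alpha}$. We claim that
$$
\log|f(x)|\le\tfrac12Sx^\rho\cos\pi\rho\qquad(0<x\le r_0).\tag{6}
$$

Put $y:=x^{-1/\alpha}\ge y_0$. The function $U(\zeta):=\log|f(\zeta^{-\alpha})|$ is subharmonic on the disc $|\zeta-y|\le y/2$. On that disc $|\zeta^{-\alpha}|\le2^\alpha x\le r$, so $U\le S(2^\alpha x)^\rho$. Also $U\le0$ within distance $\delta$ of an integer. If $y$ is that close to an integer, (6) follows. Otherwise, let $\Omega$ be the disc with these small discs removed.

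For $\zeta\in\overline\Omega$, write $X=\operatorname{Re}\zeta$ and $Y=\operatorname{Im}\zeta$. Then $|\sin\pi\zeta|^2=\sin^2\pi X+\sinh^2\pi Y\ge4\delta^2$, and therefore
$$
e^{\pi|Y|}\le1+2|\sin\pi\zeta|\le|\sin\pi\zeta|/\delta .
$$
Consider the function
$$
b(\zeta):=\frac{4\operatorname{Re}\bigl[(\zeta-y)^2\bigr]}{y^2}+\frac4{\pi y}\log\frac{|\sin\pi\zeta|}{\delta},
$$
which is harmonic on $\Omega$. Since $|Y|\le y/2$,
$$
b(\zeta)\ge\frac{4|\zeta-y|^2-8Y^2}{y^2}+\frac{4|Y|}y\ge\frac{4|\zeta-y|^2}{y^2}.
$$
So $b\ge1$ on the outer boundary and $b\ge0$ on the small circles. The maximum principle gives
$$
U(y)\le S(2^\alpha x)^\rho\,b(y)\le S(2^\alpha x)^\rho\,\frac{4\log(1/\delta)}{\pi y},
$$
which proves (6).

*Step 2: the slit disc.* The function $v(z):=\operatorname{Re}[(-z)^\rho]$ is continuous, and harmonic off $[0,\infty)$. It satisfies $|z|^\rho\cos\pi\rho\le v(z)\le|z|^\rho$. Let
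$$
S':=\max\Bigl\{\frac S2,\ \frac m{r_0^\rho\cos\pi\rho}\Bigr\}.
$$
We have $\log|f|\le S'v$ on the segment $[0,r_0]$ by (6), and on the circle $|z|=r_0$ by hypothesis. Hence $\log|f(z)|\le S'|z|^\rho$ for $|z|\le r_0$. The same bound holds for $r_0\le|z|\le r$, because $\log|f|\le m$ there.

Thus $S\le S'$, which forces $S\le m/(r_0^\rho\cos\pi\rho)$. It follows that $\log|f|\le1$ on $|z|\le r_0(\cos(\pi\rho)/m)^{1/\rho}$. ∎

**Lemma C.2 (A bounded polynomial leaves bias).** *Let $C_1\ge1$ and $0<r\le1$. If $|Q(qz)|\le C_1N^{C_1}$ on $|z|\le r$, then*
$$
\sum_iw_iQ(q\lambda_i)^2\ge c\,(N^{-\varepsilon}r)^s,
$$
*where $c$ may also depend on $C_1$.*

*Proof.* On a slightly smaller disc $Q$ is close to a polynomial of bounded degree, and we can extrapolate from the eigenvalues to $Q(0)=1$.

Let $k:=\lceil C_1/\varepsilon\rceil$. Lagrange interpolation gives numbers $L_1,\dots,L_k$ such that $\Pi(0)=\sum_{m=1}^kL_m\Pi(m^{-\alpha})$ for every polynomial $\Pi$ of degree less than $k$. Since $\lambda_{mi}=\lambda_im^{-\alpha}$, rescaling gives
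$$
\Pi(0)=\sum_{m=1}^kL_m\Pi(\lambda_{mi})\qquad\text{for every }i .
$$

Put $\Lambda:=\sum_m|L_m|\ge1$ and $\delta:=N^{-\varepsilon}/(8\Lambda C_1)$. Let $\Pi$ be the Taylor polynomial of $Q(qz)$ of degree $k-1$. By Cauchy's estimates, on $|z|\le\delta r$,
$$
|Q(qz)-\Pi(z)|\le2C_1N^{C_1}\delta^k\le\frac1{4\Lambda}.
$$

Let $I:=\lceil(\delta r)^{-1/\alpha}\rceil$. For each $i\ge I$, the identity $\Pi(0)=1$ gives some $m\le k$ with $|Q(q\lambda_{mi})|\ge1/(2\Lambda)$. As $i$ ranges over $[I,2I)$, the products $mi$ take at least $I/k$ distinct values, all at most $2kI$. The sum in the statement is therefore at least
$$
\frac Ik\cdot\frac{c_w(2kI)^{-1-\alpha s}}{4\Lambda^2}\ge c\,(\delta r)^s.\qquad∎
$$

**Proof of Theorem 1(i).** Take $\rho=1/(2+\varepsilon)$ and put $m_b:=\log(eN+R_b)$. Write $f_j$ and $P_j$ for the objects of Lemma B.3 for token $j$. Note that $\log P_b\le Cm_b$.

*Step 1: the binding token.* We show that $|f_b|\le e$ on $|z|\le cN^{-2\varepsilon}/\chi_b$. If $n_b<1$, then $\chi_b=n_b^{1/2}$, and this is Lemma B.3(a).

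If $n_b\ge1$, then $1/\chi_b=\max(n_b^{-\alpha},n_b^{-2},T^{-2})$. Lemma B.3(a) gives the radius $(2n_b)^{-\alpha}$. By Lemma B.3(b) and (c), Lemma C.1 applies with $r=1$ and either $m=4n_b$ or $m=T\log(2\sqrt N)$. Since $n_b,T\le N$, these choices give the radii $cN^{-2\varepsilon}n_b^{-2}$ and $cN^{-2\varepsilon}T^{-2}$. The largest of the three radii is as claimed.

Because $q_b/\chi_b=1/\tau_*$, we conclude that
$$
\log|Q(z)|\le Cm_b\qquad\text{for }|z|\le cN^{-2\varepsilon}/\tau_*.\tag{7}
$$

*Step 2: transfer to token $j$.* If $R_j>1$ there is nothing to prove. So assume $R_j\le1$, which gives $P_j\le CN^C$.

By (7), $\log|f_j|\le Cm_b$ on $|z|\le cN^{-2\varepsilon}/(1+q_j\tau_*)$. By Lemma B.3(b) for token $j$, $|f_j|\le1$ on every $\Delta_i$. A second use of Lemma C.1 gives
$$
|Q(q_jz)|\le eP_j\le CN^C\qquad\text{for }|z|\le\frac{cN^{-3\varepsilon}m_b^{-2-\varepsilon}}{1+q_j\tau_*}.
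$$

*Step 3: the remaining bias.* By (4) and Lemma C.2,
$$
R_j\ge\sum_iw_{j,i}Q(q_j\lambda_i)^2\ge c\,N^{-4\varepsilon s}\,m_b^{-2s-\varepsilon s}\,(1+q_j\tau_*)^{-s}.
$$
Finally, $m_b\le(1+\log N)\log(e+R_b)$. Running the argument with a smaller $\varepsilon$ proves the claim. ∎

## D The upper bound

The method runs in stages. In expectation each stage performs one proximal-point step, an outer structure familiar from Frostig et al. (2015). Within a stage, gradients pass twice through a bank of moving averages. The use of geometrically spaced memories to approximate a contour with a corner is due to Yarotsky (2025).

### D.1 One stage

Let $W=2^\ell$ with $\ell\ge1$, and define
$$
\beta_k:=1-2^{-k},\qquad F(z):=\sum_{k=0}^\ell\frac1{1-\beta_kz},\qquad G(z):=F(z)^2-F(0)^2=\sum_{t\ge1}G_tz^t .
$$
Put $\beta:=\beta_\ell$, $\omega_t:=(1-\beta)\beta^t$ and $L:=W\lceil8\log N\rceil$. A *stage of time $\tau'$*, started at $\theta^\circ$, computes
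$$
\theta_{j,t}=\theta_j^\circ-\frac{a_j\tau'}{G(\beta)}\sum_{u<t}G_{t-u}\,g_{j,u}\qquad(0\le t<L)
$$
and returns $\theta_j^\circ+\sum_{t<L}\omega_t(\theta_{j,t}-\theta_j^\circ)$. Applying $F$ twice takes $2(\ell+1)$ buffers.

For coordinate $i$ of a token, put $y:=q\tau'\lambda_i$ and
$$
S(z):=\frac1{1+yG(z)/G(\beta)}.
$$
Within the stage, $Q_t(\mu_i)$ is the coefficient of $z^t$ in $S(z)/(1-z)$. Likewise $\mu_iA_{tu}(\mu_i)$ is the coefficient $k_{t-u}$ of $z^{t-u}$ in $1-S(z)$. We write $\varphi(y):=\min(y^2,\sqrt y)$.

**Lemma D.1 (The filter).** *If $y\le W^2/(128(\ell+1)^2)$, then, with absolute constants,*
$$
\sum_{t\ge0}\omega_tQ_t=\frac1{1+y},\qquad \sum_{t\ge0}\omega_tQ_t^2\le C\ell^2,\qquad \sum_{t\ge1}k_t^2\le\frac{C\ell^6\varphi(y)}W .
$$

*Proof.* The point is that $F^2$ stays away from the negative real axis.

Let $|z|\le1$ and $\varrho:=|1-z|+1/W\in[1/W,3]$. We have $\operatorname{Re}(1-\beta_kz)\ge2^{-k}$ and $\bigl||1-\beta_kz|-|1-z|\bigr|\le2^{-k}$. Hence
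$$
\varrho/3\le|1-\beta_kz|\le\varrho+2^{-k}.
$$
Every term of $F$ has positive real part, and some $k$ has $\varrho/3\le2^{-k}\le\varrho$. Therefore
$$
|F|\le\frac{3(\ell+1)}\varrho,\qquad \operatorname{Re}F\ge\frac1{12\varrho},\qquad\cos(\arg F)\ge\frac1{36(\ell+1)}.
$$

Next, $F(\beta)-F(0)\ge\beta^2/(1-\beta^2)\ge W/8$, so $G(\beta)\ge W^2/64$. Thus $\vartheta:=y/G(\beta)$ satisfies $\vartheta\le64y/W^2$ and $\vartheta F(0)^2\le\frac12$.

For $a,b\ge0$ we have $|a+be^{i\psi}|\ge(a+b)|\cos(\psi/2)|$. Applying this to $1+\vartheta G=(1-\vartheta F(0)^2)+\vartheta F^2$ shows that $S$ is holomorphic on the closed unit disc, with $|S|\le72(\ell+1)$.

The first identity is $\sum_t\omega_tQ_t=S(\beta)$. Parseval's identity on the circle $|z|=\sqrt\beta$ gives $\sum_t\omega_tQ_t^2\le\sup|S|^2$.

Finally, $1-S=\vartheta GS$ and $|G|\le C\ell^2/\varrho^2$, so
$$
|1-S|\le C\ell^3\min\bigl(1,\ y/(W\varrho)^2\bigr).
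$$
At $z=e^{i\phi}$ with $|\phi|\le\pi$, we have $W\varrho\ge1+2W|\phi|/\pi$. Parseval's identity on the unit circle now gives
$$
\sum_tk_t^2\le\frac{C\ell^6}W\int_1^\infty\min(1,y^2v^{-4})\,dv\le\frac{C\ell^6\varphi(y)}W.\qquad∎
$$

### D.2 The full method

Given a time $\hat\tau$, run $M:=\lceil2\log_2N\rceil+1$ consecutive stages from zero, with times $2^{m-M}\hat\tau$ for $m=1,\dots,M$. Use the batch size $B=\lfloor N/T\rfloor$, and let $W$ be the largest power of two with $ML\le T$. This is a linear method with budget $(N,T)$ and $O(\log N)$ buffers.

The next result holds for any spectrum with $\lambda_i\le1$ and $\sum_i\lambda_i^2<\infty$, and any target with $\sum_iw_i<\infty$. Define
$$
D(x):=\sum_i\varphi(x\lambda_i),\qquad\Psi(x):=\sum_i\frac{w_i}{(1+x\lambda_i)^2}.
$$

**Proposition D.2.** *Let $N\ge N_0(\varepsilon)$ and $T\ge N^{\varepsilon/2}$. Suppose that, for a given token, $x:=q\hat\tau$ satisfies $x\le N^{-\varepsilon}T^2$ and $D(x)\le N^{-\varepsilon/4}n$. Then its risk satisfies*
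$$
R\le4\Psi(x)+N^\varepsilon\varsigma^2D(x)/n .
$$

*Proof.* We first bound the noise added by one stage. We then show that later stages remove it at least as fast as they remove the bias.

For large $N$ we have $W\ge cT/\log^2N\ge2$ and $BW\ge cN/\log^2N$, and Lemma D.1 applies to every coordinate in every stage. Put $x_m:=2^{m-M}x$, so that $x_1\le1$. Let $u_{m,i}$ be the value of $\lambda_i\mathbb Ee_i^2$ after stage $m$, with $u_{0,i}=w_i$, and let $R^{(m)}:=\sum_iu_{m,i}$.

*Step 1: one stage.* The starting point of stage $m$ is independent of its samples. Hence (4) holds within the stage, with $u_{m-1,i}$ in place of $w_i$.

Let $\bar r:=\sum_{t<L}\omega_tr_t$. Since $\omega_t\le\omega_u$ for $u<t$, the $\omega$-weighted sum of the noise terms of (4) in coordinate $i$ is at most
$$
\frac{C\ell^6\varphi(x_m\lambda_i)}{pBW}\,(3\bar r+\varsigma^2).\tag{8}
$$
By the hypothesis on $D(x)$, the sum of (8) over $i$ is at most $\frac16(3\bar r+\varsigma^2)$ for large $N$. The weighted bias terms sum to at most $C\ell^2R^{(m-1)}$. Therefore
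$$
3\bar r+\varsigma^2\le C\ell^2\bigl(R^{(m-1)}+\varsigma^2\bigr).
$$

Given the starting point, the mean output error in coordinate $i$ is the starting error multiplied by
$$
\frac1{1+x_m\lambda_i}+\sum_{t\ge L}\omega_t(1-Q_t).
$$
By Cauchy–Schwarz, the last sum is at most $C\ell\beta^{L/2}\le C\ell N^{-4}$ in absolute value, while $1+x_m\lambda_i\le2N^2$. By Jensen's inequality, the fluctuation of the output contributes at most (8). Hence, with $\Lambda:=C(\log N)^{10}$,
$$
u_{m,i}\le\frac{(1+1/N)^2\,u_{m-1,i}}{(1+x_m\lambda_i)^2}+\frac{\Lambda\varphi(x_m\lambda_i)}n\bigl(R^{(m-1)}+\varsigma^2\bigr).\tag{9}
$$

*Step 2: all stages.* Unroll (9), keeping only the contraction of stage $m$ and using $(1+1/N)^{2M}\le2$. For $k<m$,
$$
\frac{\varphi(x_k\lambda_i)}{(1+x_m\lambda_i)^2}\le4^{k-m}\frac{(x_m\lambda_i)^2}{(1+x_m\lambda_i)^2}\le4^{k-m}\varphi(x_m\lambda_i).
$$
With $\delta:=\Lambda D(x)/n$, summing over $i$ gives
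$$
R^{(m)}\le2\Psi(x_m)+2\delta\sum_{k=1}^m4^{k-m}\bigl(R^{(k-1)}+\varsigma^2\bigr).
$$

Let $Z:=\max_{0\le m\le M}4^mR^{(m)}$. The function $x^2\Psi(x)$ is nondecreasing, and $R^{(0)}\le4\Psi(x_1)$. Hence
$$
Z\le4^M\bigl(2\Psi(x)+3\delta\varsigma^2\bigr)+8\delta MZ .
$$
For large $N$ we have $8\delta M\le\frac12$, so $R^{(M)}\le4\Psi(x)+6\delta\varsigma^2$. Since $6\Lambda\le N^\varepsilon$, the claim follows. ∎

**Proof of Theorem 1(ii).** Splitting the sums at $i=x^{1/\alpha}$ gives, for $\alpha>\frac12$ and $s\le2$,
$$
D(x)\le C\min\bigl(x^2,x^{1/\bar\alpha}\bigr)\log(2+x),\qquad\Psi(x)\le C(1+x)^{-s}\log(2+x).\tag{10}
$$

If $N$ is bounded or $T<N^{\varepsilon/2}$, output zero. Since $q_j\tau\le T^2$, this gives $R_j\le CN^{\varepsilon s}(1+q_j\tau)^{-s}$.

Otherwise take $\hat\tau=N^{-\varepsilon}\tau$. Every token then has
$$
x_j=q_j\hat\tau\le N^{-\varepsilon}\chi_j\le N^{-\varepsilon}T^2 .
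$$
By (2), $\min(\chi_j^2,\chi_j^{1/\bar\alpha})\le n_j$. So (10) gives $D(x_j)\le CN^{-\varepsilon/2}n_j\log N$, and Proposition D.2 applies to all tokens once $N$ is large. Inserting (10) into its conclusion and decreasing $\varepsilon$ proves the claim. ∎

## E Corollaries

**Proof of Corollary 3.** By (2),
$$
\frac{\chi_j}{p_j}=\min\Bigl\{\frac{T^2}{p_j},\ N\max\bigl(n_j^{\bar\alpha-1},n_j^{-1/2}\bigr)\Bigr\}.
$$
The first entry is smallest at $j=1$, where it is $\asymp N^{2(1-\sigma)}$. The second entry is always at least $N$. If $\kappa<1$, it is smallest at $j=V$, where it is $\asymp N^{1+(\bar\alpha-1)(1-\kappa)}$. If $\kappa\ge1$, some token has $n_j\asymp1$, because consecutive frequencies differ by a factor of at most $2^\nu$. This gives $e_\tau$.

Next we show that
$$
\inf\mathcal L\asymp\sum_jp_j(1+p_j\tau_*)^{-s}.
$$
The upper bound is Theorem 1(ii). For the lower bound, the right side is at most $1$, so we may assume $\mathcal L\le1$. Then $R_b\le1/p_{\min}\asymp N^\kappa$, and Theorem 1(i) applies with a logarithmic loss.

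To evaluate the sum, group the tokens into $O(\log N)$ dyadic ranges of $j$. A complete range at frequency $N^{-u}$ has mass $\asymp N^{-u(1-1/\nu)}$. The decay exponent of the sum is therefore
$$
\min_{0\le u\le\kappa}\bigl[u(1-1/\nu)+s(e_\tau-u)_+\bigr]=se_\tau-(s-1+1/\nu)_+\min(\kappa,e_\tau).
$$
This is strictly increasing in $e_\tau$. It is optimal exactly when $2(1-\sigma)\ge1+(\bar\alpha-1)(1-\kappa)_+$, which gives $B_{\rm crit}$. ∎

**Proof of Corollary 4.** The law of row $j$ is unchanged if all other tokens are made inactive. Apply Theorem 1(i) to this one-token vocabulary, where $q_j\tau_*=\chi_j$. It shows that either $R_j>1$ or $R_j\gtrsim(1+\chi_j)^{-s}$, which proves the lower bound.

With $a_j=\chi_j/p_j$ we have $q_j=\chi_j$ and $\tau_*=1$, so Theorem 1(ii) attains the bound.

Conversely, suppose that it is attained for all tokens. Then $R_b\lesssim1$, and Theorem 1(i) gives $1+q_j\tau_*\gtrsim\chi_j$. By definition $q_j\tau_*\le\chi_j$. Hence $q_j\tau_*\asymp\chi_j$ whenever $\chi_j\ge N^\delta$. ∎

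**Proof of Corollary 5.** The first row is Corollary 3 with $e_\tau=1$.

For the third row, Corollary 4 gives the loss $\asymp\sum_jp_j(1+n_j)^{-\bar\alpha s}$. This is $\asymp N^{-\bar\alpha s}$, because $\bar\alpha s\le1-1/\nu$.

The dense counterpart is a single token of probability one, with eigenvalues $p_j\lambda_i$ and target weights $p_jw_{j,i}$. Put $g:=\min(\bar\alpha,\nu)$. Since $1/\bar\alpha\le1/g\le2$, the bounds (10) give, for $1\le x\le N^2$,
$$
D_{\rm dense}(x)=\sum_jD(p_jx)\lesssim x^{1/g}\sum_jp_j^{1/g}\lesssim x^{1/g},\qquad
\Psi_{\rm dense}(x)\lesssim x^{-s}\sum_jp_j^{1-s}\lesssim x^{-s}.
$$
Proposition D.2 applies with $x=N^{g-\varepsilon}$ for every small $\varepsilon>0$. This gives the second row. ∎

## F The blow-up in a typical run

**Proof of Proposition 2.** We find a token with $k$ well-separated occurrences and show that their amplifications do not cancel.

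*Step 1: a token with separated occurrences.* Fix $k$, and split the steps into $2k+1$ consecutive windows whose lengths differ by at most one. Call a token *spread* if it occurs exactly once in each even window and never in an odd one.

Take any fixed number $m$ of tokens with $1\le n_j\le2$. Along subsequences, their counts in the windows converge to independent Poisson variables with means in $[\frac1{2k+1},\frac2{2k+1}]$. So there is $c_k>0$ such that the probability that none of them is spread has limit superior at most $(1-c_k)^m$. Since $m$ is arbitrary, a spread token with $n_j\ge1$ exists with probability tending to one.

*Step 2: no cancellation.* Condition on the token sequence and choose such a token. Let $t_1<\dots<t_k$ be the steps at which it occurs, and put $t_{k+1}:=T$. Condition also on the label noise and on all feature coordinates except the first coordinates $z_1,\dots,z_k$ of these $k$ samples. The $z_m$ are independent standard Gaussians.

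Expanding (1) shows that $e_{T,1}$ is a polynomial of degree at most two in each $z_m$. The monomial $z_1^2\cdots z_k^2$ arises only from the chain that passes through all $k$ samples. Its coefficient is
$$
e_{0,1}\prod_{m=1}^k\Bigl(-\frac{\gamma_{t_{m+1}t_m}}B\Bigr).
$$
By the kernel condition with $\delta=1/(2k+2)$, this has absolute value at least $\sqrt{c_w}\,N^{k\varepsilon}$ for large $N$.

A real quadratic with leading coefficient $a$ has absolute value at least $\eta|a|$, except within distance $\sqrt\eta$ of the real part of a root. For a standard Gaussian argument, the exception has probability at most $2\sqrt\eta$.

Apply this to one variable at a time, with $\eta=N^{-\varepsilon/2}$. With probability at least $1-2kN^{-\varepsilon/4}$, we obtain $|e_{T,1}|\ge\sqrt{c_w}\,N^{k\varepsilon/2}$. The token has frequency at least $1/N$, so the realized loss is then at least $c_wN^{k\varepsilon-1}$. Taking $k>(A+1)/\varepsilon$ completes the proof. ∎
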